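\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{examp}[theo]{Example}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\spn}{\mathrm{span}}

\begin{document}

\title{A converse to the random-coding bound for one-step erasure
decoding of random linear codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many parity check equations of a binary linear code are
needed if, after any $m$ erasures, every erased symbol has to be
obtained from a single equation. We fix $m\geq2$ and consider random
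codes of length $n\to\infty$ and codimension $r=n^{o(1)}$, where
$r-m\log_2n\to\infty$. With probability tending to one, no choice of
equations improves on the random-coding bound by more than a factor
$m/(m-1)+o(1)$. If every \emph{sum} of erased symbols has to be obtained
from a single equation, so that the equations and the zero word form a
covering array, then the random-coding bound is asymptotically exact:
the minimum number of equations is
\[ (1+o(1))\,\frac{m}{-\log_2(1-2^{-m})}\,\log_2 n . \]
For arrays inside the duals of these codes, this closes the classical
gap of a factor $m$ between the lower and upper bounds. It also follows
that a second decoding step reduces the number of equations needed for
these codes by a factor of at least $m-O(\log m)$.
\\ \\
{\bf Keywords}: iterative decoding, binary erasure channel, random
coding, covering array
\end{abstract}

\section{Introduction}\label{Sec:int}
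The iterative erasure decoder \cite{Di} for a binary linear code $C$
works with a fixed collection $\cH$ of parity check equations. In one
\emph{step}, it fills in every erased symbol that is the only erasure in
some equation from $\cH$. Redundant equations make the decoder more
powerful, and since the work of Schwartz and Vardy \cite{SV} a basic
question has been how many of them are needed to handle all patterns of
$m$ erasures.

The standard upper bounds are obtained by choosing the equations at
random. Han and Siegel \cite{HS} did this for a given code. Hollmann and
Tolhuizen \cite{HT,HT2} did it for all codes of codimension $r$ at once,
by choosing a set $\cA\subseteq\F_2^r$ and using the equations
$\vv aH$, $\vv a\in\cA$, where $H$ is a parity check matrix. They showed
that the least size $F(r,m)$ of such a \emph{generic} erasure correcting
set is $O(2^mr)$. In each case, a random equation serves a given pattern
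with some probability $p$, and the bound is about $1/p$ times the
logarithm of the number of patterns. Can a careful choice of equations
do substantially better?

Known lower bounds leave a large gap, even when the decoder is allowed
only one step. The generic sets for this case are the good sets of
\cite{HT2}. Their least size $G_1(r,m)$ satisfies
\[ 2^{m-1}(r-m+2)-1\leq G_1(r,m)=O(m2^mr). \]
Ahlswede and Aydinian \cite{AA} improved the constant in the lower
bound, and identified these sets with the $m$-wise intersecting codes of
\cite{CZ}. The same factor $m$ separates the bounds for binary
\emph{covering arrays}, that is, arrays with $n$ columns in which any $m$
columns display all $2^m$ patterns. For fixed $m$ and large $n$, the
least number of rows lies between constant multiples of $2^m\log n$ and
of $m2^m\log n$. These orders are due to Kleitman and Spencer \cite{KS},
and as far as we know they have not been improved.

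In this paper we answer the question for one-step decoding of almost
every long code of small codimension and minimum distance larger than
$m$. Put
\[ c=\frac{m}{-\log_2(1-2^{-m})}\approx m2^m\ln2 . \]
Fix $m\geq2$, and let $C$ have a uniformly random $r\times n$ parity check
matrix, with $r=n^{o(1)}$ and $r-m\log_2n\to\infty$. We show that the
following statements hold with probability tending to one.
\begin{itemize}
\item The smallest covering array of strength $m$ with rows in $C^\perp$
has $(c+o(1))\log_2n$ rows.
\item One-step decoding of $m$ erasures requires at least
$(\frac{m-1}{m}c-o(1))\log_2n$ equations, and $c\log_2n+1$ suffice.
\item Two-step decoding of $m$ erasures is possible with fewer equations,
by a factor of at least $m-O(\log m)$.
\end{itemize}
The lower bounds apply to all collections of equations, including those
chosen with full knowledge of $C$. More generally, we consider the
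requirement that fewer than $s$ erasures survive the first step, and
show that random coding is optimal for it up to a factor
$(1-s/m)(1-2^{s-1-m})$.

These results do not determine the orders of $F(r,m)$ and $G_1(r,m)$,
and they do not improve the lower bound for unrestricted covering
arrays. Also, our lower bound is void for $s=m$, the case that
corresponds to stopping sets.

The paper has the following structure. Section~\ref{Sec:pre} contains
the definitions, and Section~\ref{Sec:upp} the random-coding bounds. In
Section~\ref{Sec:count} we show that every set $\cA$ fails for about as
many $r\times m$ matrices as a random set does. This does not yet imply
that one of these matrices occurs in $H$, since they might all contain a
rare column. In Section~\ref{Sec:bal} we show that a change of basis
spreads such rarity evenly over the $m$ columns, without any loss. The
lower bounds are proved in Section~\ref{Sec:low}.

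\section{Preliminaries}\label{Sec:pre}
Codes are binary and linear, vectors are row vectors, and
$\vv e_1,\vv e_2,\ldots$ are the unit vectors. We write
$[n]=\{1,\ldots,n\}$, and $\log$ is the logarithm to base~2. For
$E\subseteq[n]$, the restriction of a vector $\vv h$ to the positions in
$E$ is denoted by $\vv h(E)$. If $C=\{\vv x\mid H\vv x^\top=\vv 0\}$ for
an $r\times n$ matrix $H$, then the parity check equations for $C$ are
the vectors of $C^\perp=\{\vv aH\mid\vv a\in\F_2^r\}$.

In the next two definitions, $C$ has length $n\geq m$ and minimum
distance larger than $m$. Equivalently, any $m$ columns of $H$ are
linearly independent.

\begin{defi}
Let $\cH\subseteq C^\perp$ and $E\subseteq[n]$. A position $i\in E$ is
\emph{resolved} in $E$ if some $\vv h\in\cH$ has a one in position $i$
and zeroes in the other positions of $E$. For $1\leq s\leq m$, we call
$\cH$ \emph{$(m,s)$-resolving} if every $E$ of size $m$ has fewer than
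$s$ unresolved positions. The least size of such a set is denoted by
$R(C,m,s)$.
\end{defi}

A position that is resolved in $E$ is also resolved in each subset of
$E$ containing it. So with an $(m,s)$-resolving set, one decoding step
turns any pattern of \emph{at most} $m$ erasures into a pattern of at
most $s-1$ erasures. For $s=1$ this is one-step decoding; for $s=m$ we
obtain the $m$-erasure reducing sets of \cite{HT}.

\begin{defi}
A set $\cH\subseteq C^\perp$ is \emph{$m$-covering} if for every $E$ of
size $m$ and every non-zero $\vv u\in\F_2^m$ there is an $\vv h\in\cH$
with $\vv h(E)=\vv u$. The least size of such a set is denoted by
$G(C,m)$.
\end{defi}

With an $m$-covering set, every non-empty sum of erased symbols can be
read off from one equation. Note that $\cH$ is $m$-covering if and only
if $\cH\cup\{\vv 0\}$ is a covering array of strength $m$.

Our bounds involve the constants
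\begin{align*}
c_{m,s}&=\frac{m}{-\log(1-s2^{-m})},\\
b_{m,s}&=\frac{m-s}{-s\log(1-1/q_{m,s})},
\end{align*}
where $q_{m,s}=2^m-2^{s-1}+1$. As $q_{m,1}=2^m$, we have
\begin{equation}\label{E:one}
b_{m,1}=\frac{m-1}{m}\,c_{m,1}.
\end{equation}
Moreover, from $x\leq-\ln(1-x)\leq x/(1-x)$ we obtain
\begin{equation}\label{E:const}
\begin{split}
c_{m,s}&\leq\frac ms\,2^m\ln2,\\
b_{m,s}&\geq\frac{m-s}{s}\,(2^m-2^{s-1})\ln2 .
\end{split}
\end{equation}

\section{Random-coding upper bounds}\label{Sec:upp}
We first record what the usual argument (cf.\ \cite{HS,HT,KS}) gives in
our setting.

\begin{prop}\label{P:upp}
If $C$ has length $n\geq m$ and minimum distance larger than $m$, then
for $1\leq s\leq m$,
\begin{align*}
R(C,m,s)&\leq c_{m,s}\log n+1,\\
G(C,m)&\leq c_{m,1}\log n+2^m+1 .
\end{align*}
\end{prop}
\begin{IEEEproof}
Choose $N$ words of $C^\perp$ independently and uniformly. Their
restrictions to a set $E$ of size $m$ are uniform in $\F_2^m$. Hence $s$
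given positions of $E$ are all unresolved with probability
$(1-s2^{-m})^N$. There are $\binom nm\binom ms\leq n^m$ choices for $E$
and these positions, so any $N>c_{m,s}\log n$ suffices.

Similarly, there are at most $2n^m$ pairs $(E,\vv u)$, and each is missed
with probability $(1-2^{-m})^N$. So for the second bound any
$N>c_{m,1}\log n+c_{m,1}/m$ suffices, and $c_{m,1}/m\leq2^m$ by
(\ref{E:const}).
\end{IEEEproof}

For two decoding steps, the bound drops by a factor of about $m$.

\begin{cor}\label{C:two}
Let $m\geq8$ and $s=m-\lceil2\log m\rceil$. Every code as in
Proposition~\ref{P:upp} has a set of at most
\[ \Bigl(\frac ms+\frac1{2m}\Bigr)2^m\ln n+2 \]
equations with which all patterns of at most $m$ erasures are corrected
in two steps.
\end{cor}
\begin{IEEEproof}
We have $s\geq2$. Take the union of an $(m,s)$-resolving set and an
$(s-1,1)$-resolving set. The bound follows from
Proposition~\ref{P:upp}, (\ref{E:const}), and
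$(s-1)2^{s-1}\leq2^m/(2m)$.
\end{IEEEproof}

\section{Counting bad matrices}\label{Sec:count}
Let $\vv a_1,\ldots,\vv a_N\in\F_2^r$. We call an $r\times m$ matrix $M$
\emph{$s$-bad} for these vectors if no $\vv a_jM$ lies in
$\{\vv e_1,\ldots,\vv e_s\}$. We do not require $M$ to have full rank.
If $m$ distinct positions of $H$, in some order, give an $s$-bad matrix,
then the equations $\vv a_jH$ are not $(m,s)$-resolving.

For random vectors $\vv a_j$, a fixed matrix of rank $m$ is 1-bad with
probability $(1-2^{-m})^N$. The next proposition shows that for
\emph{every} choice of vectors, at least this fraction of all matrices
is 1-bad. It is a linear analogue of Sidorenko's inequality for proper
colourings of bipartite graphs (see Csikv\'ari and Lin \cite{CL}), and
the proof imitates the switching of two colours along a Kempe chain.

\begin{prop}\label{P:count}
Let $1\leq s\leq m$. For any $\vv a_1,\ldots,\vv a_N\in\F_2^r$, a
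uniformly random $r\times m$ matrix $M$ is $s$-bad with probability at
least $(1-1/q_{m,s})^{sN}$.
\end{prop}
\begin{IEEEproof}
Let $\cE$ be any conjunction of conditions of the form
$\vv bM\neq\vv e_j$, with $\vv b\in\F_2^r$ and $j\leq s$. The zero matrix
satisfies $\cE$, so $\Prob(\cE)>0$. We will show that for all
$\vv a\in\F_2^r$ and $i\leq s$,
\begin{equation}\label{E:cond}
\Prob(\vv aM=\vv e_i\mid\cE)\leq1/q_{m,s}.
\end{equation}
The proposition then follows by imposing the $sN$ conditions one at a
time.

Let $U\subseteq\F_2^m$ consist of the $2^{s-1}$ vectors of even weight
with support in $[s]$, and fix $\vv t\in\F_2^m\setminus U$. There is a
vector $\vv w\in\F_2^m$ with $w_1=\cdots=w_s=1$ and $\vv t\vv w^\top=1$.
Indeed, either $\vv t$ has odd weight and support in $[s]$, or it has a
one in a position where $\vv w$ can be chosen freely. Every $M$ can be
written uniquely as
\[ M=M_0+\vv g^\top\vv t,\qquad M_0\vv w^\top=\vv 0,\quad\vv g\in\F_2^r, \]
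namely with $\vv g^\top=M\vv w^\top$. For $j\leq s$, we have
\begin{align*}
\vv bM=\vv e_j&\iff\vv bM_0=\vv e_j+\vv t,\ \ \vv b\vv g^\top=1,\\
\vv bM=\vv e_j+\vv t&\iff\vv bM_0=\vv e_j+\vv t,\ \ \vv b\vv g^\top=0 .
\end{align*}

Fix $M_0$. By the first equivalence, each condition in $\cE$ either holds
for all $\vv g$, or states that $\vv b\vv g^\top=0$. So the vectors
$\vv g$ for which $\cE$ holds form a linear subspace. On a subspace, a
linear function takes the value 1 at most as often as the value 0. We
apply this to $\vv g\mapsto\vv a\vv g^\top$, and sum over all $M_0$ with
$\vv aM_0=\vv e_i+\vv t$. This gives
\[ \Prob(\vv aM=\vv e_i\mid\cE)\leq\Prob(\vv aM=\vv e_i+\vv t\mid\cE). \]
The inequality holds for the $2^m-2^{s-1}$ vectors $\vv t\notin U$, and
trivially for $\vv t=\vv 0$. These $q_{m,s}$ events on the right are
disjoint, which proves (\ref{E:cond}).
\end{IEEEproof}

\section{Balanced bases}\label{Sec:bal}
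Suppose that a set $\cM$ contains a fraction $2^{-\Delta}$ of all
$r\times m$ matrices. Among $n$ random columns, the expected number of
members of $\cM$ is large once $n$ is much larger than $2^{\Delta/m}$.
Nevertheless, there may typically be none.

\begin{examp}
Let $\cM$ consist of the matrices whose first column is zero. Then
$\Delta=r$, but about $2^r$ random columns are needed before a member of
$\cM$ appears. Multiplication on the right by a suitable invertible
matrix turns $\cM$ into the set of matrices whose columns add up to zero.
A member of this set already appears among about $2^{r/m}$ random
columns.
\end{examp}

In this section we show that such a change of basis exists for every
set $\cM$. The obstruction in the example is a rare projection, as in
the threshold theory for random linear codes in \cite{MRRSW}. We will
measure the rarity of projections by a function of the following kind.

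\begin{defi}
A \emph{deficiency function} assigns a real number $D(Z)$ to each
subspace $Z$ of $\F_2^m$, in such a way that $D(\{\vv 0\})=0$, that
$D(Z)\leq D(Z')$ whenever $Z\subseteq Z'$, and that for all $Z,Z'$,
\begin{equation}\label{E:super}
D(Z)+D(Z')\leq D(Z+Z')+D(Z\cap Z').
\end{equation}
\end{defi}

A \emph{weighted basis} of a space $V$ is an ordered basis
$\vv f_1,\ldots,\vv f_k$ together with real weights
$\sigma_1\geq\cdots\geq\sigma_k\geq0$. The \emph{pivot} of a non-zero
vector is the largest $l$ such that $\vv f_l$ occurs in its expansion.
The non-zero vectors of a subspace $Z$ have exactly $\dim Z$ different
pivots, which we call the pivots of $Z$. Those that are at most $l$ are
the pivots of $Z\cap\spn(\vv f_1,\ldots,\vv f_l)$. We write $\sigma(Z)$
for the sum of $\sigma_l$ over the pivots $l$ of $Z$. Clearly,
$\sigma(Z)\leq\sigma(Z')$ if $Z\subseteq Z'$.

The first lemma is the standard slope filtration of Harder and
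Narasimhan \cite{HN}. We include its proof for completeness.

\begin{lem}\label{L:slope}
For every deficiency function $D$ there is a weighted basis of $\F_2^m$
such that $\sigma_1+\cdots+\sigma_m=D(\F_2^m)$ and $D(Z)\leq\sigma(Z)$
for all subspaces $Z$.
\end{lem}
\begin{IEEEproof}
Let $W_0=\{\vv 0\}$. As long as $W_{i-1}\neq\F_2^m$, choose a subspace
$W_i\supsetneq W_{i-1}$ that maximizes the slope
\[ \mu_i=\frac{D(W_i)-D(W_{i-1})}{\dim W_i-\dim W_{i-1}}\geq0 . \]
The slope from $W_{i-1}$ to $W_{i+1}$ is at most $\mu_i$, and it is an
average of $\mu_i$ and $\mu_{i+1}$ with positive coefficients. Hence
$\mu_{i+1}\leq\mu_i$. Choose an ordered basis in which each $W_i$ is
spanned by an initial segment, and give weight $\mu_i$ to the basis
vectors in $W_i\setminus W_{i-1}$. The weights add up to $D(\F_2^m)$.

Let $Z$ be a subspace and $Z_i=Z\cap W_i$. By (\ref{E:super}) and the
maximality of $\mu_i$,
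\begin{align*}
D(Z_i)-D(Z_{i-1})&\leq D(Z_i+W_{i-1})-D(W_{i-1})\\
&\leq\mu_i(\dim Z_i-\dim Z_{i-1}).
\end{align*}
Summation over $i$ gives $D(Z)\leq\sigma(Z)$.
\end{IEEEproof}

Next we equalize the weights. The induction merges two neighbouring
weights, as in the usual proof of Horn's theorem on the diagonal of a
Hermitian matrix \cite{Horn}. It turns out that one addition of basis
vectors can take the place of the rotation used there.

\begin{lem}\label{L:equal}
Let $V$ have a weighted basis $\vv f_1,\ldots,\vv f_k$ with average
weight $\alpha$. Then $V$ has a basis $\vv y_1,\ldots,\vv y_k$ such that
for all $J\subseteq[k]$,
\[ \sigma(\spn\{\vv y_j\mid j\in J\})\leq\alpha|J| . \]
\end{lem}
\begin{IEEEproof}
We use induction on $k$; the case $k=1$ is trivial. For $k\geq2$, choose
$l<k$ with $\sigma_l\geq\alpha\geq\sigma_{l+1}$, and put
$\tau=\sigma_l+\sigma_{l+1}-\alpha$. Then
$\sigma_l\geq\tau\geq\sigma_{l+1}$. Let $V'$ be the space with ordered
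basis and weights
\begin{gather*}
\vv f_1,\ldots,\vv f_{l-1},\ \vv f_l+\vv f_{l+1},\ \vv f_{l+2},\ldots,\vv f_k,\\
\sigma_1,\ldots,\sigma_{l-1},\ \tau,\ \sigma_{l+2},\ldots,\sigma_k ,
\end{gather*}
and let $\sigma'$ be the corresponding function on subspaces of $V'$.
The new weights are non-increasing and have average $\alpha$. Let
$\vv y_1,\ldots,\vv y_{k-1}$ be the basis of $V'$ given by the induction
hypothesis, and put $\vv y_k=\vv f_{l+1}$, which is not in $V'$. For a
subspace $Z$ of $V'$, write $Z^+=Z+\spn(\vv y_k)$. It suffices to show
that
\[ \sigma(Z)\leq\sigma'(Z)\quad\mbox{and}\quad
   \sigma(Z^+)\leq\sigma'(Z)+\alpha . \]
A vector of $V'$ with pivot $j$ in the new basis has, in the old basis,
pivot $j$ if $j<l$ and pivot $j+1$ if $j\geq l$. There are two cases.

(i): No vector of $Z$ has pivot $l$ in the new basis.

\noindent Then $\sigma(Z)=\sigma'(Z)$. In the old basis, $Z^+$ has the
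additional pivot $l+1$, of weight $\sigma_{l+1}\leq\alpha$.

(ii): Some $\vv z\in Z$ has pivot $l$ in the new basis.

\noindent Then $\sigma(Z)=\sigma'(Z)-\tau+\sigma_{l+1}\leq\sigma'(Z)$.
In the old basis, $\vv z+\vv y_k$ has pivot $l$, which is not a pivot of
$Z$. Hence $\sigma(Z^+)=\sigma(Z)+\sigma_l=\sigma'(Z)+\alpha$.
\end{IEEEproof}

For $0\leq s<m$, let $\Gamma_s$ be the group of invertible $m\times m$
matrices $S$ with $\vv e_iS=\vv e_i$ for all $i\leq s$. In particular,
$\Gamma_0$ consists of all invertible matrices.

\begin{prop}\label{P:bal}
Let $D$ be a deficiency function and $0\leq s<m$. There is a matrix
$S\in\Gamma_s$, with columns $\vv z_1^\top,\ldots,\vv z_m^\top$, such
that for all $J\subseteq[m]$ the space $Z_J=\spn\{\vv z_j\mid j\in J\}$
satisfies
\[ D(Z_J)\leq\frac{|J|}{m-s}\,D(\F_2^m). \]
\end{prop}
\begin{IEEEproof}
Take a weighted basis as in Lemma~\ref{L:slope}. Let $k=m-s$, and let
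$\alpha$ be the average of $\sigma_1,\ldots,\sigma_k$, so that
$\alpha\leq D(\F_2^m)/k$. On $V=\spn(\vv f_1,\ldots,\vv f_k)$ we use the
weights $\sigma^\circ_l=\sigma_l-\sigma_k$. Since $\sigma_l\leq\sigma_k$
for $l>k$, every subspace $Z$ of $\F_2^m$ satisfies
\begin{equation}\label{E:trunc}
D(Z)\leq\sigma(Z)\leq\sigma_k\dim Z+\sigma^\circ(Z\cap V).
\end{equation}
Let $\vv y_1,\ldots,\vv y_k$ be the basis of $V$ given by
Lemma~\ref{L:equal} for $\sigma^\circ$, and let $\psi:V\to\F_2^k$ be the
linear map with $\psi(\vv y_j)=\vv e_j$.

Let $V_0$ be the $k$-dimensional space of vectors that vanish in the
first $s$ positions. The restriction of $\psi$ to $V\cap V_0$ is
injective, so it extends to a linear bijection $V_0\to\F_2^k$. This
bijection and $\psi$ agree on $V\cap V_0$, hence they have a common
linear extension to $\F_2^m$, which we again call $\psi$. Then
\[ \varphi(\vv x)=(x_1,\ldots,x_s,\psi(\vv x)) \]
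is an invertible linear map on $\F_2^m$. Put
$\vv z_j=\varphi^{-1}(\vv e_j)$. As $\varphi$ preserves the first $s$
coordinates, the first $s$ rows of $S$ are $\vv e_1,\ldots,\vv e_s$; so
$S\in\Gamma_s$.

If $\vv x\in Z_J$, then $\varphi(\vv x)$ has its support in $J$.
Therefore $Z_J\cap V$ is contained in $\spn\{\vv y_j\mid j+s\in J\}$,
and so $\sigma^\circ(Z_J\cap V)\leq(\alpha-\sigma_k)|J|$. Now
(\ref{E:trunc}) gives $D(Z_J)\leq\alpha|J|$.
\end{IEEEproof}

We can now prove the result announced at the start of this section. Let
$g$ denote the number of subspaces of $\F_2^m$.

\begin{theo}\label{T:find}
Let $0\leq s<m$, and let $\cM$ contain a fraction at least $2^{-\Delta}$
of all $r\times m$ matrices. Put $K=(rm+1)^g$, and let $\nu$ be a
positive integer with $\nu^{m-s}\geq K2^\Delta$. Then with probability at
least $1/(2^{m+1}K)$, a uniformly random $r\times m\nu$ matrix has an
$r\times m$ submatrix of the form $MS$ with $M\in\cM$ and $S\in\Gamma_s$.
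\end{theo}
\begin{IEEEproof}
We first pass to a large subset of $\cM$ whose projections are nearly
uniform, by a standard pigeonhole argument (cf.\ \cite{ANSTV}). For a
subspace $Z$ of $\F_2^m$, let $M_Z$ denote the restriction to $Z$ of the
map $\vv z\mapsto M\vv z^\top$. For $M\in\cM$, put
\[ k_Z(M)=\bigl\lfloor\log|\{M'\in\cM\mid M'_Z=M_Z\}|\bigr\rfloor . \]
Each of these $g$ functions takes values in $\{0,\ldots,rm\}$. So there
is a set $\cM'\subseteq\cM$ with $|\cM'|\geq|\cM|/K$ on which all of
them are constant; we denote the constants by $k_Z$. Let $X$ be uniformly
distributed on $\cM'$. Then $X_Z$ takes at most $|\cM|2^{-k_Z}$ values,
each with probability at most $2^{k_Z+1}K/|\cM|$. Writing $\Ent$ for the
entropy in bits, we conclude that for all $x$,
\begin{equation}\label{E:flat}
\Prob(X_Z=x)\leq2K\cdot2^{-\Ent(X_Z)} .
\end{equation}

We claim that
\[ D(Z)=r\dim Z-\Ent(X_Z) \]
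is a deficiency function. It vanishes on $\{\vv 0\}$. It is monotone,
because one further dimension adds at most $r$ bits of entropy. Finally,
$X_{Z+Z'}$ carries the same information as the pair $(X_Z,X_{Z'})$,
while $X_{Z\cap Z'}$ is a function of either member of this pair. So
(\ref{E:super}) follows from the submodularity of entropy. Note that
\[ D(\F_2^m)=rm-\log|\cM'|\leq\Delta+\log K\leq(m-s)\log\nu . \]

Let $S$ be as in Proposition~\ref{P:bal}, so that
$D(Z_J)\leq|J|\log\nu$ for all $J$, and put $Y=XS$. The matrix $Y(J)$
formed by the columns of $Y$ indexed by $J$ carries the same information
as $X_{Z_J}$. So by (\ref{E:flat}), its density with respect to the
uniform distribution satisfies
\begin{equation}\label{E:dens}
f_J(y):=2^{r|J|}\,\Prob(Y(J)=y)\leq2K\nu^{|J|}.
\end{equation}
We write $f$ for $f_{[m]}$. Then $f_J$ is obtained by averaging $f$ over
the columns outside $J$, and $f_J$ has average~1.

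Divide the $m\nu$ random columns into $m$ consecutive groups of size
$\nu$. Let $W$ be the sum of $f(T)$ over the $\nu^m$ submatrices $T$ that
take one column from each group. Then $E[W]=\nu^m$. Suppose that $T$ and
$T'$ take the same position from group $j$ precisely when $j\in J$.
Conditioning on the common columns and using (\ref{E:dens}), we find
\[ E[f(T)f(T')]=E[f_J(T(J))^2]\leq2K\nu^{|J|}. \]
For each $J$ there are at most $\nu^{2m-|J|}$ such ordered pairs. Hence
$E[W^2]\leq2^{m+1}K\nu^{2m}$, and by the Cauchy--Schwarz inequality,
\[ \Prob(W>0)\geq\frac{E[W]^2}{E[W^2]}\geq\frac1{2^{m+1}K}. \]
If $W>0$, then some submatrix $T$ is a possible value of $Y=XS$.
\end{IEEEproof}

\section{Lower bounds on $G(C,m)$ and $R(C,m,s)$}\label{Sec:low}
Proposition~\ref{P:count} and Theorem~\ref{T:find} show that a fixed
short list of vectors $\vv a_j$ fails for a random matrix $H$ with a
reasonable probability. By using many disjoint blocks of columns, we make
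failure so likely that all short lists fail simultaneously. This gives
our main result.

\begin{theo}\label{T:main}
For every $m\geq2$ there is a constant $\kappa$ with the following
property. Let $r=r(n)\leq n$ satisfy $r-m\log n\to\infty$, and put
\[ L=\log(n/r)-\kappa\log\log n . \]
Let $H$ be a uniformly random $r\times n$ matrix, and let
$C=\{\vv x\mid H\vv x^\top=\vv 0\}$. With probability tending to one as
$n\to\infty$, the code $C$ has minimum distance larger than $m$,
\[ c_{m,1}L\leq G(C,m)\leq c_{m,1}\log n+2^m+1, \]
and for all $s$ with $1\leq s<m$,
\[ b_{m,s}L\leq R(C,m,s)\leq c_{m,s}\log n+1 . \]
\end{theo}
\begin{IEEEproof}
The expected number of non-zero codewords of weight at most $m$ is at
most $n^m2^{-r}$, which tends to zero. So the statement on the distance
holds, and the upper bounds follow from Proposition~\ref{P:upp}.

We take $\kappa=2g+4$ and treat the lower bounds together. For $G(C,m)$
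we put $s=1$ and $s'=0$, and for $R(C,m,s)$ we put $s'=s$. Let
\[ \gamma=-s\log(1-1/q_{m,s}),\qquad\beta=(m-s')/\gamma . \]
Then $\beta=c_{m,1}$ in the first case, and $\beta=b_{m,s}$ in the
second. Let $N=\lfloor\beta L\rfloor$. At least one equation is always
needed, so we may assume that $N\geq1$.

Fix a list $\vv a_1,\ldots,\vv a_N\in\F_2^r$, with repetitions allowed.
Call a submatrix of $H$ a \emph{witness} if it equals $MS$, where $M$ is
$s$-bad for the list and $S\in\Gamma_{s'}$. In the first case, no equation
$\vv a_jH$ restricts to the non-zero pattern $\vv e_1S$ on the positions
of a witness, so these equations are not $m$-covering. In the second
case, $S$ fixes $\vv e_1,\ldots,\vv e_s$, so a witness is itself $s$-bad
and the equations are not $(m,s)$-resolving. It therefore suffices to
show that, with probability tending to one, every list has a witness.

Let $p=\min(r,N)$. Choose a $p\times r$ matrix $B$ of rank $p$ whose row
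space contains the list, and write $\vv a_j=\vv a'_jB$. The matrix $BH$
is uniformly distributed. Let $\cM$ be the set of $p\times m$ matrices
that are $s$-bad for $\vv a'_1,\ldots,\vv a'_N$. If a submatrix $T$ of
$H$ satisfies $BT=MS$ with $M\in\cM$ and $S\in\Gamma_{s'}$, then
$\vv a_jTS^{-1}=\vv a'_jM$ for all $j$, and so $T$ is a witness.

By Proposition~\ref{P:count}, we can apply Theorem~\ref{T:find} to $\cM$
with $\Delta=\gamma N$, and with $p$ and $s'$ in place of $r$ and $s$. As
$p\leq\beta\log n$, for large $n$ we have
\[ K=(pm+1)^g\leq(\log n)^{g+1}. \]
We take $\nu=\lceil(K2^{\gamma N})^{1/(m-s')}\rceil$, so that
\[ \nu\leq2K2^{N/\beta}\leq2K\,\frac nr\,(\log n)^{-\kappa}. \]
Hence for large $n$, the matrix $BH$ contains
\[ \Bigl\lfloor\frac n{m\nu}\Bigr\rfloor\geq\frac{r(\log n)^\kappa}{4mK} \]
disjoint blocks of $m\nu$ columns. These blocks are independent, and each
yields a witness with probability at least $1/(2^{m+1}K)$. So the
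probability that the list has no witness is at most
\[ \exp\Bigl(-\frac{r(\log n)^\kappa}{2^{m+3}mK^2}\Bigr)
   \leq\exp\Bigl(-\frac{r(\log n)^2}{2^{m+3}m}\Bigr). \]
There are $2^{rN}\leq2^{\beta r\log n}$ lists. Thus the probability that
some list has no witness tends to zero.
\end{IEEEproof}

If $r=n^{o(1)}$, then $L=(1-o(1))\log n$. Together with (\ref{E:one})
and (\ref{E:const}), this gives the following.

\begin{cor}\label{C:main}
Let $m\geq2$ be fixed, let $r=n^{o(1)}$ with $r-m\log n\to\infty$, and
let $C$ be as in Theorem~\ref{T:main}. With probability tending to one,
\begin{gather*}
G(C,m)=(1+o(1))\,c_{m,1}\log n,\\
1-\frac1m-o(1)\leq\frac{R(C,m,1)}{c_{m,1}\log n}\leq1+o(1),
\end{gather*}
and for $1\leq s<m$,
\[ \frac{R(C,m,s)}{c_{m,s}\log n}\geq
   \Bigl(1-\frac sm\Bigr)(1-2^{s-1-m})-o(1). \]
\end{cor}

In particular, by (\ref{E:const}), one-step decoding of these codes needs
at least $(1-o(1))(m-1)(2^m-1)\ln n$ equations. By
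Corollary~\ref{C:two}, two-step decoding needs only
$(1+O(\frac{\log m}{m}))2^m\ln n$ of them. So for large $n$, the second
step saves a factor of at least $m-O(\log m)$.

Proposition~\ref{P:upp} holds for every code of minimum distance larger
than $m$. Hence the choice $r=\lceil(m+1)\log n\rceil$ in
Theorem~\ref{T:main} also determines the worst case.

\begin{cor}
For fixed $m\geq2$, the maximum of $G(C,m)$ over all codes $C$ of length
$n$ and minimum distance larger than $m$ is
\[ \frac{m}{-\log(1-2^{-m})}\,\log n+O(\log\log n). \]
\end{cor}

If $r\leq n^\delta$ for a fixed $\delta<1$, then Theorem~\ref{T:main}
still determines $G(C,m)$ up to a factor $1-\delta-o(1)$. Some upper
limit on $r$ is needed for the exact constant: when the rows are
unrestricted, the local lemma gives covering arrays with
$(\frac{m-1}{m}c_{m,1}+o(1))\log n$ rows \cite{GSS}.

\section{Conclusions}
We have proved a converse to the random-coding bound for redundant parity
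check equations. It applies, for fixed $m$, to almost all binary linear
codes of length $n$ and codimension $r=n^{o(1)}$ with
$r-m\log n\to\infty$. For these codes, random equations are
asymptotically optimal as covering arrays of strength $m$, and optimal
within a factor $m/(m-1)+o(1)$ for one-step decoding of $m$ erasures. As
a consequence, one further decoding step saves a factor of at least
$m-O(\log m)$ in the number of equations.

The proof uses the freedom to change the basis of a bad matrix. For
stopping sets, where $s=m$, only permutations of the columns are
available, and we do not know whether the constant $c_{m,m}$ is optimal
for almost all codes. It also remains open whether the random-coding
bounds on $F(r,m)$ and $G_1(r,m)$ have the right order in $m$ when $r$ is
large. There one has to find a bad matrix of full rank, in a range of $N$
where the bound of Proposition~\ref{P:count} is already met by matrices
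of smaller rank.

\end{document}
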